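\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,fullpage,enumitem}
\allowdisplaybreaks
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Rloc}{\mathcal{R}^{\rm loc}}
\newcommand{\Rglob}{\mathcal{R}^{\rm glob}}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}

\title{Decentralized Online Learning for General Problems:\\ An Additive Law for the Benefit of Others' Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

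\begin{document}
\maketitle

\begin{abstract}
Zhao et al.\ asked whether users who learn online gain anything by communicating. From an upper bound for one Euclidean gradient method, they concluded that communication reduces the stochastic component of the regret and leaves the adversarial component. We prove a two-sided version of this principle for arbitrary model sets and noise models, assuming essentially only that the adversary can reverse the sign of an expected loss. On every connected network with $n$ users and diameter $\Delta$, the minimax regret of the worst user on the total loss is of order
\[
n\Delta\,A_{T/\Delta}+S_{n,T},
\]
with absolute constants. Here $A$ is the minimax regret of one learner who sees no noise, and $S$ is that of one learner who sees all $nT$ noisy examples in sequence. The result covers dynamic regret, and its upper bound is a black-box reduction. We then study classes of VC dimension $d$, when labels and individual users are arbitrary and only the population's feature distribution has density at most $\kappa$ with respect to a base measure. With a known base measure, the minimax regret is of order $n\sqrt{\Delta Td\log(1+\kappa/d)}+\sqrt{nTd\log(e\kappa)}$. With an unknown one, a different argument gives $\sqrt{\kappa T(n^2\Delta+nd)}$, tight up to logarithms. Thus, for $\kappa\le d$, a crowd of $d$ users removes, up to logarithms, both the cost of the model class and the cost of not knowing the base measure.
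\end{abstract}

\section{Introduction}

In decentralized online learning, $n$ users face streams of losses for $T$ rounds and talk to their neighbors between rounds. Each user could also learn alone, so the value of communication has to be established. Zhao et al.~\cite{zhao} split the gradient into a mean of norm at most $G$ and noise of variance at most $\sigma^2$. They bounded the regret of decentralized online gradient descent by $O(\sqrt{n^2TG^2+nT\sigma^2})$, up to network-dependent factors and lower-order terms. Only the second term improves on learning alone.

Such a bound rests on the way Euclidean variance shrinks under averaging. Many problems with adversarial and stochastic components have no useful pair $(G,\sigma)$. Examples are classification with a general hypothesis class, and learning from censored or privatized observations. This leaves the question behind~\cite{zhao} open: \emph{for a given online learning problem, how much can communication reduce the regret?}

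We answer it in terms of two games that involve no network.
\begin{itemize}[leftmargin=*]
\item ({\bf An additive law.}) The regret of the network is, up to absolute constants, a noise-free term plus a sequential term (Theorem~\ref{thm:law}). The topology affects only the first and the noise only the second. The symmetry assumption of the theorem cannot be dropped (Proposition~\ref{prop:sym}).
\item ({\bf The benefit of communication.}) Suppose a single learner can have vanishing average regret. Then the regret per user of a growing, fully connected network converges to exactly the noise-free minimax regret, however weak the feedback is (Corollary~\ref{cor:benefit}).
\item ({\bf Learning under a global trend.}) We determine the minimax regret for VC classes when the population's features are smooth. With a known base measure the answer is tight up to constants (Theorem~\ref{thm:known}). With an unknown one it is tight up to logarithms (Theorem~\ref{thm:blind}).
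\end{itemize}

\textbf{Notations.}
\begin{itemize}[leftmargin=*]
\item `$\lesssim$' and `$\gtrsim$' hide absolute constants, and $C$ denotes an absolute constant that may change from line to line.
\item For a measure $p$ on a finite set, $p(v)=\sum_xp(x)v(x)$. The mass of the set $\{x:|v(x)|>\theta\}$ is written $p(|v|>\theta)$.
\end{itemize}

\section{Related work}

\textbf{Decentralized online learning.} Mini-batching gives a linear speedup for smooth i.i.d.\ losses~\cite{dekel}. With exact adversarial gradients, collaboration does not improve the regret that users incur on their own losses~\cite{patel}. Between these extremes, upper bounds with a reduced noise term are known for convex losses~\cite{zhao,sahu}, zeroth-order feedback~\cite{patel}, and model selection~\cite{li}. Wan et al.~\cite{wan} give nearly optimal spectral-gap bounds for the noise-free Euclidean problem, with each model evaluated on the total loss. We know of no earlier two-sided characterization for general model sets and noise models.

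\textbf{Delayed feedback.} A network can be treated as one learner with delayed feedback; see~\cite{qiu} for bandits. The generic remedy for delay runs interleaved copies of a learner~\cite{wo}, and it inflates the whole regret. We apply it to the noise-free part only. Additive delay terms are known for multi-armed and contextual bandits~\cite{cgmm,levy}. In~\cite{levy} that term still contains the complexity of the policy class.

\textbf{Smoothed online learning.} Adversaries restricted to a family of distributions were studied by Rakhlin et al.~\cite{rst}. For one learner, $N$ examples and a known base measure, the regret for VC classes is $O(\sqrt{Nd\log(e\kappa N)})$~\cite{hrs}; see also~\cite{bdgr}. For an unknown base measure, Block et al.~\cite{brs} treat well-specified labels. Blanchard~\cite{blanchard} obtains the rate $\sqrt{\kappa dN}$ for arbitrary labels, up to logarithms. Interleaving these learners in a network gives $n\sqrt{d\Delta T}$ and $n\sqrt{\kappa d\Delta T}$, up to logarithms. Our bounds show that $d$ need not multiply $n\sqrt{\Delta T}$. Techniques borrowed from these and other papers are credited where they are used.

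\section{Problem formulation}

The users are the vertices of a connected undirected graph on $[n]$ with diameter $\Delta$, where $\Delta=1$ if $n=1$. For simplicity, $T$ is a multiple of $\Delta$. Users share a random seed, and neighbors may exchange arbitrary messages after each round. Thus an observation of user $i$ in round $t$ can affect the model of a user $j\ne i$ from round $t+\mathrm{dist}(i,j)$ on. We call the pair $(i,t)$ \emph{step} $k=n(t-1)+i$, and we use both indices.

A \emph{learning problem} consists of a compact convex set $\Kcal$ of models in a Euclidean space, a nonempty set $\Hcal\subseteq\Kcal$ of reference models, and a set $\Ucal$ of pairs $(m,D)$. The vector $m$ gives the expected loss $\ip{m,f}$ of a model $f$. The distribution $D$ is the law of the \emph{signal} that the user observes. A signal can be a noisy gradient, a labelled example, a privatized message, or anything else. Linear losses cover arbitrary losses on finitely many decisions, by taking $\Kcal$ to be a simplex. They cover convex losses by linearization.

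In round $t$, user $i$ plays $f_{i,t}\in\Kcal$. At step $k$ the adversary selects $(m_k,D_k)\in\Ucal$, and the user observes only $z_k\sim D_k$. The selection is the adversarial component, and the draw is the stochastic component. The adversary may use private information, the models played so far, and all signals of earlier steps. Formally, there is a filtration $(\Gcal_k)$ such that $(m_k,D_k)$ and the current models are $\Gcal_{k-1}$-measurable, while $z_k$ is $\Gcal_k$-measurable with conditional law $D_k$. The users' coins are independent of everything that precedes their use. We call the adversary \emph{oblivious} if all pairs are fixed in advance and the signals are independent, as the data are in~\cite{zhao}.

Before play, the adversary also fixes references $u_1,\dots,u_T\in\Hcal$ with $\sum_{t<T}\|u_{t+1}-u_t\|\le M$. The \emph{local} and \emph{global} regrets are
\[
\EE\sum_{t=1}^T\sum_{i=1}^n\ip{m_{i,t},f_{i,t}-u_t}
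\qquad\text{and}\qquad
\max_{j\in[n]}\ \EE\sum_{t=1}^T\sum_{i=1}^n\ip{m_{i,t},f_{j,t}-u_t}.
\]
The first is the dynamic regret of~\cite{zhao}. The second evaluates each user on the total loss, as in~\cite{wan}. They coincide when all users play the same model. We write $\Rloc$ and $\Rglob$ for their minimax values.

We compare these with two games for a single deterministic learner. Let $\Mcal=\{m:(m,D)\in\Ucal\}$.
\begin{itemize}[leftmargin=*]
\item ({\bf Noise-free game.}) The learner plays $f_t$ and then sees $m_t\in\Mcal$ exactly. We write $A_T$ for the minimax value of $\sum_{t\le T}\ip{m_t,f_t-u_t}$, with the same budget $M$.
\item ({\bf Sequential game.}) The learner faces the same adversaries and references as the network, but chooses a model $w_k$ for step $k$ after seeing $z_1,\dots,z_{k-1}$. We write $S_{n,T}$ for the minimax value of $\EE\sum_{t,i}\ip{m_{i,t},w_{i,t}-u_t}$. For $M=0$ this is the usual single-learner regret at horizon $nT$.
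\end{itemize}

\section{Decentralized Teacher--Student (DTS) algorithm}

\subsection{Algorithm description}

DTS uses a sequential learner as a \emph{teacher} and a noise-free learner as a \emph{student}. The teacher's models cannot be deployed, since they depend on signals that have not arrived yet. The student's models can be deployed, but the student needs exact expected losses, which nobody observes.

The algorithm therefore invents a loss $s_k\in\Mcal$ on which the teacher does as badly as possible relative to the student. The teacher is trained on an equal mixture of the real loss and $s_k$. The student is trained on $-s_k$, which is known exactly. The invented losses cancel at the reference model, and they pay for any advantage that the teacher has over the student. For each $m\in\Mcal$ we fix $D(m)$ with $(m,D(m))\in\Ucal$. All selections are assumed measurable.

\begin{algorithm}[h]
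\caption{DTS, run by every user with the shared seed.}
\label{alg}
\begin{algorithmic}[1]
\Require One teacher, and $\Delta$ students numbered modulo $\Delta$, each with horizon $T/\Delta$.
\For{$t=1,\dots,T$}
 \If{$t>\Delta$}
  \For{each step $k$ of round $t-\Delta$, in order}
   \State {\bf Query} the teacher's next model $w_k$;
   \State {\bf Compute} $s_k\in\arg\max_{s\in\Mcal}\ip{s,w_k-f_{t-\Delta}}$;
   \State {\bf Update} the teacher with $z_k$ or a fresh draw from $D(s_k)$, by a fair coin;
  \EndFor
  \State {\bf Update} student $t\bmod\Delta$ with the loss vector $-\frac1n\sum_is_{i,t-\Delta}$;
 \EndIf
 \State Play the next model $f_t$ of student $t\bmod\Delta$ and observe the local signal;
 \State Forward all newly learned signals to the neighbors;
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Dynamic regret analysis}

\begin{Assumption}\label{as:sym}
The set $\Ucal$ is convex, and $\Mcal$ is compact with $\Mcal=-\Mcal$.
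\end{Assumption}

Convexity lets the adversary mix two of its options. Symmetry holds when mean gradients range over a norm ball, and in binary classification with arbitrary labels. The signals need not be symmetric, unbiased or bounded.

\begin{Theorem}\label{thm:law}
For every learning problem satisfying Assumption~\ref{as:sym}, every connected graph and every $M\ge0$,
\[
\max\Big\{\tfrac14\,n\Delta A_{T/\Delta},\ S_{n,T}\Big\}\ \le\ \Rglob\ \le\ n\Delta A_{T/\Delta}+2S_{n,T}.
\]
The upper bound is given by Algorithm~\ref{alg} and also holds for $\Rloc$. On the complete graph, both $\Rloc$ and $\Rglob$ are at least $\max\{nA_T,S_{n,T}\}$.
\end{Theorem}

Comparing full communication with none answers the question of the introduction.

\begin{Corollary}\label{cor:benefit}
Under Assumption~\ref{as:sym}, the minimax local regret per user without communication is exactly $S_{1,T}$. On the complete graph it lies between $\max\{A_T,S_{n,T}/n\}$ and three times this quantity. If $S_{n,T}=o(n)$, it converges to $A_T$ as $n\to\infty$.
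\end{Corollary}

\begin{itemize}[leftmargin=*]
\item ({\bf Tightness.}) The constants do not depend on the dimension, the noise or the graph. The lower bounds involving $A$ use oblivious adversaries. Hence the law also holds for oblivious adversaries whenever they can force a constant fraction of $S_{n,T}$ on a sequential learner.
\item ({\bf Insight.}) For a learnable problem, a large crowd helps exactly when $A_T<S_{1,T}$, that is, when noise hurts a lone learner. In particular, suppose the signals are outputs of a locally private channel that still permits learning. Then a large crowd has the same regret per user as a learner who sees the expected losses exactly.
\item ({\bf The Euclidean case.}) Let $\Kcal$ have diameter $B$. Let $\Ucal$ consist of the gradient laws with mean $m$, $\|m\|\le G$, and second moment at most $G^2+\sigma^2$. With online gradient descent~\cite{zink} as teacher and student, the regret for convex losses is $\lesssim\sqrt{B(B+M)T(n^2\Delta G^2+n\sigma^2)}$. This has the form found in~\cite{zhao}, with no smoothness assumption and no network factor on the noise. In this special case, delayed mini-batching gives the same bound.
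\end{itemize}

Without symmetry the law can fail by a polynomial factor.

\begin{Proposition}\label{prop:sym}
For all $n$ and $T$ there is a problem with convex $\Ucal$, compact $\Mcal$ and $M=0$, such that $A_T\le2$ and $S_{n,T}\le T$, while $\Rloc,\Rglob\ge nT/2$ on the complete graph.
\end{Proposition}

\section{Case study: classification under a global trend}

Let $\Xcal$ be a finite set of any size, and let $\Hcal\subseteq\{\pm1\}^{\Xcal}$ have VC dimension at most $d$, where $d\ge1$. Take $\Kcal=[-1,1]^{\Xcal}$ and $M=0$. A signal is an example $(x,y)\in\Xcal\times\{\pm1\}$, and the loss is $-yf(x)$. If $f(x)$ is the mean of a randomized prediction, the regret is twice the expected number of excess mistakes.

\begin{Assumption}\label{as:trend}
A probability measure $\mu$ on $\Xcal$ and a number $\kappa\ge1$ are fixed before play. In each round the adversary chooses, given the past, laws $D_{1,t},\dots,D_{n,t}$, and the users draw their examples from them independently. The feature marginals $p_{i,t}$ satisfy $\frac1n\sum_ip_{i,t}\le\kappa\mu$.
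\end{Assumption}

Only the population is constrained. Labels are arbitrary, an individual user's law may be a point mass, and the population's law may change in every round. The users know $\kappa$.

\begin{Theorem}\label{thm:known}
Suppose Assumption~\ref{as:trend} holds and the users know $\mu$. On every connected graph, some algorithm has local and global regret
\[
\lesssim\ n\sqrt{\Delta T\,d\log(1+\kappa/d)}+\sqrt{nT\,d\log(e\kappa)}.
\]
Conversely, for every graph and all $T,d,\kappa$, there are $\Xcal,\Hcal,\mu$ such that oblivious adversaries force global regret at least a constant times the minimum of this expression and $nT$. On the complete graph the same holds for local regret.
\end{Theorem}

When $\mu$ is unknown, so is $\Mcal$, and Algorithm~\ref{alg} cannot be run. An additive law nevertheless holds.

\begin{Theorem}\label{thm:blind}
Suppose Assumption~\ref{as:trend} holds and the adversary chooses $\mu$ secretly. On every connected graph, some algorithm has local and global regret
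\[
\lesssim\ n\sqrt{\kappa\Delta T}\,\log(enT)+\sqrt{\kappa d\,nT}\,\log^2(enT).
\]
Conversely, for every graph and all $T,d,\kappa$, there are $\Xcal,\Hcal$ such that oblivious adversaries force global regret $\gtrsim\min\{nT,\ n\sqrt{\kappa\Delta T}+\sqrt{\kappa dnT}\}$. On the complete graph the same holds for local regret.
\end{Theorem}

The table gives the worst-case regret per user on the complete graph, for $\kappa\le d$ and $T\ge\kappa d$. Logarithms are omitted in the last column.
\begin{center}
\begin{tabular}{l|cc}
 & $\mu$ known & $\mu$ unknown\\\hline
one user & $\sqrt{Td\log(e\kappa)}$ & $\sqrt{\kappa dT}$\\
$n\ge d$ users & $\sqrt{\kappa T}$ & $\sqrt{\kappa T}$
\end{tabular}
\end{center}
The two settings differ for large $\kappa$. With $\mu$ known and $\kappa\ge d^2$, no number of users improves the worst-case rate of one user by more than a constant factor. With $\mu$ unknown and $T\ge\kappa d$, the improvement is $\sqrt{\min\{n,d\}}$ for every $\kappa$, up to logarithms.

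\section{Conclusion}

For sign-symmetric problems, the costs of noise and of decentralization add. The value of communication can therefore be read off from two single-learner games. Some questions remain. On sparse graphs we characterize the global regret but only bound the local regret from above. Our protocols forward all signals and do not economize on bandwidth. The algorithm of Theorem~\ref{thm:blind} comes from a minimax argument, and we do not claim that it is efficient.

\newpage
\section*{Supplementary materials for theoretical analysis}

Besides textbook inequalities, we use the following published facts.
\begin{itemize}[leftmargin=*]
\item (Nets~\cite{haussler}.) Let $\Hcal$ have VC dimension at most $d$. For every $\mu$ and $\epsilon\in(0,1]$, it has an \emph{$\epsilon$-net} of log-cardinality at most $4d\log(e/\epsilon)$. This is a subset containing, for each $h\in\Hcal$, some $h^\circ$ with $\mu(h\ne h^\circ)\le\epsilon$. Also, by Sauer's lemma, $\Hcal$ has at most $(m+1)^d$ restrictions to any $m$ points.
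\item (Relative deviations~\cite[Theorem 5.1]{bbl}.) Suppose a family of sets has at most $\Pi$ traces on any $2m$ points. Draw $m$ points independently from $\mu$. With probability at least $1-\delta$, every set $B$ of the family contains at most $2m\mu(B)+4\log(4\Pi/\delta)$ of them.
\end{itemize}

\medskip\noindent\textbf{Proof to Theorem~\ref{thm:law}:}
\begin{proof}
\emph{Upper bound.} At the start of round $t$, every user holds all signals of rounds up to $t-\Delta$. So Algorithm~\ref{alg} can be executed, and all users play the same $f_t$. For a step $k$ of round $t$,
\[
\ip{m_k,f_t-u_t}=\ip{m_k+s_k,w_k-u_t}+\ip{-s_k,f_t-u_t}-\ip{m_k+s_k,w_k-f_t}.
\]
Since $-m_k\in\Mcal$, the choice of $s_k$ gives $\ip{m_k+s_k,w_k-f_t}\ge0$. Both regrets are therefore at most
\[
2\,\underbrace{\EE\sum_{t,i}\ip{\frac{m_{i,t}+s_{i,t}}2,\,w_{i,t}-u_t}}_{I_1}
+\ n\,\underbrace{\EE\sum_t\ip{-\frac1n\sum_is_{i,t},\,f_t-u_t}}_{I_2}.
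\]

We first bound $I_1$. Step $k$ is processed $\Delta$ rounds late, but $w_k$ and $s_k$ depend only on the signals and coins of steps before $k$. Generate the algorithm's randomness for step $k$ immediately after that step, hide it from the adversary, and include it in $\Gcal_k$. This changes no distribution. Now $w_k$ and $s_k$ are $\Gcal_{k-1}$-measurable, and the teacher's $k$-th input has conditional law $\frac12(D_k+D(s_k))$. By convexity,
\[
\Big(\frac{m_k+s_k}2,\ \frac{D_k+D(s_k)}2\Big)\in\Ucal.
\]
Thus the teacher faces an admissible adversary of the sequential game, and $I_1$ is its regret.

Next we bound $I_2$. The students' loss vectors lie in $\Mcal$, which is convex and symmetric. Each student receives the loss of its previous round before playing again. The references in its rounds have path length at most $M$, by the triangle inequality. So $I_2$ is the expectation of a sum of $\Delta$ noise-free regrets with horizon $T/\Delta$. Taking the teacher and students arbitrarily close to optimal proves the upper bound.

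\emph{The lower bound $S_{n,T}$.} Fix a network algorithm and a user $j$. For a given signal sequence, let $w_{i,t}$ be the average over the seed of $f_{j,t}$, or of $f_{i,t}$ in the case of local regret. This point lies in $\Kcal$ and depends only on earlier signals. It therefore defines a deterministic sequential learner. Take references and a process $(m_k,D_k,z_k)$ on which its regret is at least $S_{n,T}-\epsilon$. Run the same process against the network, independently of the seed. By linearity, the network has the same regret.

\emph{The lower bounds involving $A$.} Let $n\ge2$ and $b=\lceil\Delta/2\rceil$. Take two users at distance $\Delta$. Every user is at distance at least $b$ from one of them. So one of them, say $j$, has a set $F$ of at least $n/2$ users at distance at least $b$.

Split time into blocks of $\Delta$ rounds, and fix $m_1,\dots,m_{T/\Delta}\in\Mcal$. In the first $b$ rounds of block $\tau$, give the users in $F$ the pair $(m_\tau,D(m_\tau))$. At all other steps use the idle pair $(0,D(0))$. Let $\bar f_\tau\in\Kcal$ be the expected average of the models of user $j$ in those $b$ rounds. No signal drawn from $D(m_\tau)$ in this block reaches $j$ in time to affect them. So $\bar f_\tau$ is a function of $m_1,\dots,m_{\tau-1}$, and it defines a noise-free learner. For references equal to $u_\tau$ throughout block $\tau$, the regret of user $j$ is
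\[
|F|\,b\sum_\tau\ip{m_\tau,\bar f_\tau-u_\tau}.
\]
Its supremum over losses and references is at least $|F|bA_{T/\Delta}$. This is at least $\frac14n\Delta A_{T/\Delta}$, because $0\in\Mcal$ implies $A_{T/\Delta}\ge0$.

On the complete graph, give every user $(m_t,D(m_t))$ in round $t$. Apply the same argument to $\EE f_{j,t}$ for global regret, and to $\frac1n\sum_i\EE f_{i,t}$ for local regret. This gives $nA_T$, and it also covers $n=1$.
\end{proof}

\noindent\textbf{Proof to Corollary~\ref{cor:benefit}:}
\begin{proof}
Without communication, each user can run a sequential learner, which gives $nS_{1,T}$ in total. Conversely, average each user's rule over the seed, and then average these $n$ maps from signal histories to $\Kcal$. The result is one sequential learner with horizon $T$. Take references and a process that force regret $S_{1,T}-\epsilon$ on it. Give each user an independent copy of the process, with the same references. By linearity the local regret is at least $n(S_{1,T}-\epsilon)$. The remaining claims follow from Theorem~\ref{thm:law} with $\Delta=1$.
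\end{proof}

\noindent\textbf{Proof to Proposition~\ref{prop:sym}:}
\begin{proof}
Let $B=nT+T^2$, and take a set of $2B+T$ keys. A \emph{name} is a set of $T$ keys. An outcome is a pair $(h,c)$ of a name $h$ and a key $c\in h$, and its signal is $c$. There are two kinds of decisions. Guessing the name $h'$ has loss $-\mathbf 1\{h'=h\}$. Submitting a list $\Lambda$ of at most $B$ keys has loss $-\mathbf 1\{c\in\Lambda\}$. Let $\Kcal$ be the simplex over decisions, and let $\Hcal$ be the name guesses. Let $\Ucal$ be induced by all distributions over outcomes.

A sequential learner lists all keys seen so far. It falls behind a name $h$ only when a key of $h$ appears for the first time. Hence $S_{n,T}\le T$.

A noise-free learner sees the probability of each name. It lists the keys of every name whose accumulated probability is at least $1$, and there are at most $T$ such names. A name collects less than $2$ before it is listed, and it has no advantage afterwards. Hence $A_T\le2$.

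Against the network, draw distinct keys $c_1,\dots,c_T$ uniformly, and let $h$ be their set. Give every user the outcome $(h,c_t)$ in round $t$. Given the past, any list contains $c_t$ with probability at most $1/2$. Guessing a name is never better than listing its keys. So every model has expected loss at least $-1/2$, while $h$ has loss $-1$.
\end{proof}

\noindent\textbf{Proof to the upper bound in Theorem~\ref{thm:known}:}
\begin{proof}
By Lemma~\ref{lem:sub}, at the cost of constants we may assume that every step has conditional feature law at most $\kappa\mu$. Discard the points of $\mu$-mass zero. Let $\Ucal$ contain all laws $D$ with feature marginal at most $\kappa\mu$, paired with $m(x)=-\sum_yyD(x,y)$. Assumption~\ref{as:sym} holds, since labels can be flipped. By the upper bound in Theorem~\ref{thm:law}, it suffices to prove, with $N=nT$, that
\[
A_T\lesssim\sqrt{Td\log(1+\kappa/d)}\qquad\text{and}\qquad S_{n,T}\lesssim\sqrt{Nd\log(e\kappa)}.
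\]

\emph{Noise-free game.} Every $m\in\Mcal$ satisfies $\sum_x|m(x)|\le1$ and $\sum_xm(x)^2/\mu(x)\le\kappa$. Take an $\epsilon$-net $\Hcal_0$ with $\epsilon=\min\{1,d/\kappa\}$, using a single point if $\epsilon=1$. Write $h=h^\circ+(h-h^\circ)$, where $\mu((h-h^\circ)^2)\le4\epsilon$. By Lemma~\ref{lem:clip}, we may add two learners. One runs exponential weights on $\Hcal_0$. The other runs online gradient descent in $L_2(\mu)$ from $0$. Their regrets sum to at most
\[
\sqrt{2T\log|\Hcal_0|}+2\sqrt{\epsilon\kappa T}.
\]
For $\kappa\le d$ this equals $2\sqrt{\kappa T}$. For $\kappa>d$ it is $\lesssim\sqrt{Td\log(e\kappa/d)}$. Both have the required order.

\emph{Sequential game.} We use chaining, in the spirit of~\cite{gg}. The learner observes $g_k=-y_ke_{x_k}$, where $e_x$ is the coordinate vector of $x$. Its conditional mean is $m_k$. Put $b=d\log(e\kappa)$. We may assume $N\ge b$, since the regret is at most $2N$.

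Let $J=\lceil\log_4(N/b)\rceil$. For $0\le j\le J$, let $h_j$ be the representative of $h$ in a $(4^{-j}/\kappa)$-net. Define
\[
\mathcal E_0=\{h_0:h\in\Hcal\},\qquad\mathcal E_j=\{h_j-h_{j-1}:h\in\Hcal\}\quad(1\le j\le J).
\]
Then $\log|\mathcal E_j|\lesssim(j+1)b$. Every $\phi\in\mathcal E_j$ has $|\phi|\le2$, and $p(\phi^2)\le20\cdot4^{-j}$ for each probability measure $p\le\kappa\mu$.

Using Lemma~\ref{lem:clip}, add the learners that run exponential weights on $\mathcal E_j$ with rates $\eta_j=2^{j-2}\sqrt{b/N}\le1/2$. The standard second-order bound, which follows from $e^{-a}\le1-a+a^2$ for $|a|\le1$, shows that learner $j$ has expected regret at most
\[
\frac{\log|\mathcal E_j|}{\eta_j}+20\cdot4^{-j}\eta_jN\ \lesssim\ (j+1)2^{-j}\sqrt{bN}.
\]
Here we used that the weights at step $k$ are determined before $x_k$ is drawn. The residual $h-h_J$ costs at most $2\cdot4^{-J}N\le2b\le2\sqrt{bN}$ in expectation. Summing over $j$ completes the proof.
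\end{proof}

\noindent\textbf{Proof to the upper bound in Theorem~\ref{thm:blind}:}
\begin{proof}
By Lemma~\ref{lem:sub}, we may again assume that $x_k$ has conditional law $p_k\le\kappa\mu$ given $\Gcal_{k-1}$. Put $N=nT$, $L=n\Delta$ and $\ell=\log(eN)$. For a step $k$ of round $t$, let $\pi(k)=n\max\{t-\Delta,0\}$. All users know the first $\pi(k)$ examples in round $t$, and $k-L\le\pi(k)<k$. We need a common model for each round, computed from those examples, with regret
\begin{equation}\label{eq:goal}
\lesssim\ \ell\sqrt{\kappa LN}+\ell^2\sqrt{\kappa dN}.
\end{equation}
We may assume $N\ge2$ and $\kappa L\le N$, since the regret is at most $2N$.

\emph{Reduction to a prior.} We follow the Bayesian route of~\cite{rvr,bdkp}. The deterministic rules of the required form make up a finite-dimensional cube. For each $h$ and each admissible law of the example sequence, the regret is an affine function on this cube. By the minimax theorem, it suffices to achieve~\eqref{eq:goal} against any known finite mixture of such pairs.

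Fix a mixture, and let its random component, including $h$ and $\mu$, be $\Gcal_0$-measurable. Let $\Fcal_k\subseteq\Gcal_k$ be generated by the first $k$ examples. Define the random function $\bar h_k=\EE[h\mid\Fcal_k]$, and play $\bar h_{\pi(k)}$ at step $k$. The regret is
\[
\underbrace{\EE\sum_ky_k(\bar h_{k-1}-\bar h_{\pi(k)})(x_k)}_{J_1}
+\underbrace{\EE\sum_ky_k(h-\bar h_{k-1})(x_k)}_{J_2}.
\]
Let $\Vcal$ be the convex hull of $\{(h'-h'')/2:h',h''\in\Hcal\}$.

\emph{Bounding $J_1$.} The posterior mean moves little on points already seen, whatever the class is. Lemma~\ref{lem:extra} transfers this to new points. In detail, the function $v_k=(\bar h_{k-1}-\bar h_{\pi(k)})/2$ lies in $\Vcal$ and is $\Gcal_{k-1}$-measurable. So $J_1\le2\EE\sum_kp_k(|v_k|)$.

Fix a step $j$. The sequence $(\bar h_s(x_j))_{s\ge j}$ is an $(\Fcal_s)$-martingale in $[-1,1]$. Hence $\sum_{s>j}\EE[(\bar h_s-\bar h_{s-1})(x_j)^2]\le1$. If $\pi(k)\ge j$, orthogonality of the increments gives
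\[
4\,\EE[v_k(x_j)^2]=\sum_{\pi(k)<s<k}\EE[(\bar h_s-\bar h_{s-1})(x_j)^2].
\]
Each $s$ occurs for at most $L$ values of $k$. Therefore $\EE\sum_k\sum_{j\le\pi(k)}v_k(x_j)^2\le NL$. Lemma~\ref{lem:extra} now yields
\[
J_1\lesssim\ell\sqrt{\kappa(NL+Nd\ell^2)}+\kappa L.
\]
This is within~\eqref{eq:goal}, because $\kappa L\le\sqrt{\kappa LN}$.

\emph{Bounding $J_2$.} We use a Bayesian form of Blanchard's recursion over epochs~\cite{blanchard}. Fix an order on $\Hcal$, and let $h^{[s]}$ be its first member that agrees with $h$ on $x_1,\dots,x_s$. Set
\[
L_j=2^j\big\lceil\ell^2\sqrt{dN/\kappa}\,\big\rceil,\qquad\pi_j(k)=L_j\lfloor(k-1)/L_j\rfloor.
\]
Let $j_*\lesssim\ell$ be the least $j\ge0$ with $L_j\ge N$. Let $\omega_{j,k}$ be the maximum of $p_k(|v|)$ over those $v\in\Vcal$ that vanish on $x_1,\dots,x_{\pi_j(k)}$. Applying Lemma~\ref{lem:extra} to the maximizers, with $Z=0$, gives
\begin{equation}\label{eq:omega}
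\EE\sum_k\omega_{j,k}\lesssim\ell^2\sqrt{\kappa dN}+\kappa L_j\lesssim\kappa L_j.
\end{equation}
At step $k$, decompose
\[
h=h^{[0]}+\sum_{j<j_*}\phi_{j,k}+r_k,\qquad\phi_{j,k}=h^{[\pi_j(k)]}-h^{[\pi_{j+1}(k)]},\qquad r_k=h-h^{[\pi_0(k)]}.
\]
All these functions are $\Gcal_{k-1}$-measurable. For a random function $\phi$, put $c_k(\phi)=\EE[y_k(\phi-\EE[\phi\mid\Fcal_{k-1}])(x_k)]$. Then $c_k$ is linear and $J_2=\sum_kc_k(h)$. Also $c_k(h^{[0]})=0$, since $h^{[0]}$ is deterministic.

Both $r_k/2$ and $\EE[r_k\mid\Fcal_{k-1}]/2$ belong to $\Vcal$ and vanish on the first $\pi_0(k)$ points. So $c_k(r_k)\le4\EE\omega_{0,k}$. By~\eqref{eq:omega} and $\kappa\le N$, we get $\sum_kc_k(r_k)\lesssim\ell^2\sqrt{\kappa dN}$.

Now let $\phi=\phi_{j,k}$ and $W=y_k\phi(x_k)$. Let $P$ be the joint law of the first $k-1$ examples, $\phi$, and $z_k=(x_k,y_k)$. Obtain $P'$ from $P$ by making $\phi$ and $z_k$ independent given those examples, with the same conditional marginals. Then $c_k(\phi)=\EE_PW-\EE_{P'}W$, and $\mathrm{KL}(P\|P')$ is the conditional mutual information $I(\phi;z_k\mid\Fcal_{k-1})$.

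Write $P-P'=(\sqrt P+\sqrt{P'})(\sqrt P-\sqrt{P'})$. By Cauchy--Schwarz and $\sum(\sqrt P-\sqrt{P'})^2\le\mathrm{KL}(P\|P')$,
\[
c_k(\phi)^2\le2\,(\EE_PW^2+\EE_{P'}W^2)\;I(\phi;z_k\mid\Fcal_{k-1}).
\]
The second moments equal $\EE\,p_k(\phi^2)$ and $\EE\,p_k(\EE[\phi^2\mid\Fcal_{k-1}])$. Given $\Fcal_{k-1}$, every possible value of $\phi/2$ lies in $\Vcal$, takes values in $\{0,\pm1\}$, and vanishes on the first $\pi_{j+1}(k)$ points. So each second moment is at most $4\EE\omega_{j+1,k}$.

On an epoch $\{k:\pi_j(k)=s\}$ the function $\phi_{j,k}$ does not change. Given $\Fcal_s$, it is determined by the labels of $h$ on $x_1,\dots,x_s$, so its conditional entropy is at most $d\log(N+1)\le d\ell$. By the chain rule, the information terms of the epoch sum to at most $d\ell$. There are at most $2N/L_j$ epochs. Cauchy--Schwarz and~\eqref{eq:omega} give
\[
\sum_kc_k(\phi_{j,k})\lesssim\sqrt{\kappa L_{j+1}\cdot\frac{N}{L_j}\,d\ell}\lesssim\sqrt{\kappa dN\ell}.
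\]
Summing over $j<j_*$ and adding the residual gives $J_2\lesssim\ell^2\sqrt{\kappa dN}$, which proves~\eqref{eq:goal}.
\end{proof}

\noindent\textbf{Proof to the lower bounds in Theorems~\ref{thm:known} and~\ref{thm:blind}:}
\begin{proof}
We use products of thresholds, following the constructions in~\cite{bps,hrs,blanchard}. Let $\Xcal$ consist of $r\le d$ ordered sets of $2^q-1$ points each. Let $\Hcal$ contain the functions that are a threshold on each set. Its VC dimension is $r$. In set $a$, binary search visits points $x^{a,1},\dots,x^{a,q}$, where $x^{a,j}$ is determined by the earlier signs $\epsilon^{a,1},\dots,\epsilon^{a,j-1}$. Each array of $rq$ signs is realized by exactly one $h\in\Hcal$.

\emph{The first term.} Let $T'=T/\Delta$ and suppose $rq\le T'$. Against a noise-free learner, visit the $rq$ search points one after another. Present each as a point mass for $b=\lfloor T'/(rq)\rfloor$ rounds, with independent uniform labels revealed after the learner plays. Let its sign be that of the sum of its labels. In any remaining rounds use the idle pair, which we take to be the point $x^{1,1}$ with an unbiased label.

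The learner's expected loss is $0$. By Khintchine's inequality, the resulting $h$ has expected loss at most $-rq\sqrt{b/2}$. So some fixed sequence forces regret at least $\frac12\sqrt{rqT'}$. The block construction in the proof of Theorem~\ref{thm:law} turns this into an oblivious adversary that forces network regret $\gtrsim n\sqrt{rq\Delta T}$.

If $\mu$ is uniform on $\Xcal$, this adversary is admissible when $r(2^q-1)\le\kappa$. The choice $r=\min\{d,\lfloor\kappa\rfloor\}$, $q=\lfloor\log_2(1+\kappa/r)\rfloor$ gives $rq\gtrsim d\log(1+\kappa/d)$. If $\mu$ is secret, let it be uniform on the $rq$ visited points, and take $r=1$, $q=\lfloor\kappa\rfloor$.

\emph{The second term.} Let $N=nT$ and suppose $rq\le N$. Draw all signs uniformly in advance. Put $b=\lfloor N/q\rfloor$ and $\gamma=\frac14\sqrt{r/b}\le\frac14$. Phase $j\le q$ has $b$ steps. Each draws $a$ uniformly from $[r]$ and presents $x^{a,j}$ with a label of mean $\gamma\epsilon^{a,j}$. Any remaining steps use the features of phase $1$ with unbiased labels. Given the signs, this adversary is oblivious.

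Consider a sequential learner at a step $k$ of phase $j$. Condition on all signs of phases up to $j$ except $\epsilon^{a,j}$. The two possible laws of the past have divergence at most
\[
\frac br\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{3b\gamma^2}{r}=\frac3{16}.
\]
By Pinsker's inequality, $\EE[\epsilon^{a,j}w_k(x^{a,j})]\le1/2$. Each step of a phase thus contributes at least $\gamma/2$, and the regret is at least $qb\gamma/2\gtrsim\sqrt{rqN}$. As in Theorem~\ref{thm:law}, this also bounds both regrets of the network.

Take $r=d$. If $\mu$ is uniform on $\Xcal$, then $q=\lfloor\log_2(1+\kappa)\rfloor$ is admissible. If $\mu$ is secret and uniform on the visited points, then $q=\lfloor\kappa\rfloor$ is admissible.

In either construction, if $rq$ exceeds the horizon $T'$ or $N$, decrease $r$ and $q$ until $rq$ lies between half the horizon and the horizon. The bound is then $\gtrsim nT$. Choosing the better of the two constructions proves both lower bounds.
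\end{proof}

\begin{Lemma}\label{lem:sub}
Under Assumption~\ref{as:trend}, keep in each round only the examples of $n'=\lceil n/2\rceil$ distinct users, chosen and ordered uniformly at random. The kept sequence has $n'$ steps per round and conditional feature laws at most $2\kappa\mu$. If all users play a common model determined before the round, both regrets equal $n/n'$ times the regret on the kept sequence.
\end{Lemma}
\begin{proof}
Reveal the kept users and their examples one at a time, and reveal the other examples at the end of the round. Each kept user is uniform among at least $n/2$ remaining users, whose examples are independent of those already revealed in the round. So the next feature has law at most $\frac2n\sum_ip_{i,t}\le2\kappa\mu$. Each user is kept with probability $n'/n$, independently of the current examples and model. This gives the second claim.
\end{proof}

The next lemma combines devices from~\cite{co,cut}. It shows that adding learners adds their regrets.

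\begin{Lemma}\label{lem:clip}
Let $F=\sum_jf^j\in\mathbb R^{\Xcal}$, and let $f$ be $F$ clipped to $[-1,1]$ coordinatewise. Given a loss vector $g$, pass to every learner the vector $\tilde g(x)=g(x)\mathbf 1\{g(x)(f(x)-F(x))\le0\}$. Then $|\tilde g|\le|g|$ pointwise, and for every $h=\sum_jh^j+r\in[-1,1]^{\Xcal}$,
\[
\ip{g,f-h}\le\sum_j\ip{\tilde g,f^j-h^j}+\ip{|g|,|r|}.
\]
\end{Lemma}
\begin{proof}
It suffices to show $g(f-h)\le\tilde g(F-h)$ at each $x$. This is immediate if $g(f-F)\le0$. Otherwise, either $f=1$ and $g<0$, or $f=-1$ and $g>0$. In both cases $g(f-h)\le0$ and $\tilde g=0$.
\end{proof}

In the last two lemmas, $N\ge2$, $1\le\kappa\le N$ and $\ell=\log(eN)$. The measure $\mu$ is $\Gcal_0$-measurable, and $x_k$ has conditional law $p_k\le\kappa\mu$. The set $\Vcal$ is as in the proof of Theorem~\ref{thm:blind}. Define
\[
Q_k=\sum_{j\le k}p_j,\qquad\widehat Q_k=\sum_{j\le k}\delta_{x_j},\qquad\Theta=\{2^{-j}:1\le j\le\lceil\log_2N\rceil\}.
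\]
Lemma~\ref{lem:dev} combines the coupling of~\cite{hrs} with the margin argument of~\cite{sfbl}. A related norm comparison appears in~\cite{brs}.

\begin{Lemma}\label{lem:dev}
With probability at least $1-3/N$, for all $k\le N$, $v\in\Vcal$ and $\theta\in\Theta$,
\[
Q_k(|v|>\theta)\le C\theta^{-2}\big(\widehat Q_k(v^2)+d\ell^2\big).
\]
\end{Lemma}
\begin{proof}
Condition on $\Gcal_0$. Take a $1/(\kappa N)$-net $h\mapsto h^\circ$, whose log-cardinality is at most $Cd\ell$.

Generate $x_k$ by drawing fresh points $x$ from $\mu$ and accepting with probability $p_k(x)/(\kappa\mu(x))$. With probability at least $1-1/N$, every step needs at most $\lceil2\kappa\log N\rceil$ draws. On this event the sample is part of a pool of $m=N\lceil2\kappa\log N\rceil$ independent draws from $\mu$. The sets $\{h\ne h^\circ\}$ have at most $(2m+1)^{2d}$ traces on $2m$ points. By the relative deviation bound, outside another event of probability $1/N$, each contains at most $Cd\ell$ points of the pool. Each also has $Q_N$-mass at most $1$.

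Let $\nu=Q_N+\widehat Q_N$. Given $v\in\Vcal$, replace every hypothesis in a representation of $v$ by its representative, and call the result $v^\circ$. The previous paragraph gives $\nu(|v-v^\circ|)\le Cd\ell$.

Let $\Vcal_\theta$ be the set of averages of $\lceil128\ell/\theta^2\rceil$ half-differences of net elements. It does not depend on the sample, and $\log|\Vcal_\theta|\le Cd\ell^2/\theta^2$. Draw $\tilde v\in\Vcal_\theta$ by sampling independently from the representation of $v^\circ$. By Hoeffding's inequality, each $x$ has $|\tilde v(x)-v^\circ(x)|>\theta/8$ with probability at most $1/N$. As $\nu$ has total mass $2N$, some choice of $\tilde v$ has $\nu(|\tilde v-v^\circ|>\theta/8)\le2$. Markov's inequality then gives
\begin{equation}\label{eq:approx}
\nu(|v-\tilde v|>\theta/4)\le Cd\ell/\theta.
\end{equation}

For a fixed set $B$, the process $\exp(\frac12Q_k(B)-\widehat Q_k(B))$ is a supermartingale, since $1-(1-e^{-1})a\le e^{-a/2}$ for $a\in[0,1]$. Apply the maximal inequality and a union bound. With probability at least $1-1/N$, all $k$, $\theta$ and $\tilde v\in\Vcal_\theta$ satisfy
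\[
Q_k(|\tilde v|>\theta/2)\le2\widehat Q_k(|\tilde v|>\theta/2)+Cd\ell^2/\theta^2.
\]
Using~\eqref{eq:approx} on both sides, we obtain $Q_k(|v|>\theta)\le2\widehat Q_k(|v|>\theta/4)+Cd\ell^2/\theta^2$. Finally, $\widehat Q_k(|v|>\theta/4)\le16\widehat Q_k(v^2)/\theta^2$.
\end{proof}

\begin{Lemma}\label{lem:extra}
Let $L\ge1$, and let $\pi(k)$ be integers with $\max\{0,k-L\}\le\pi(k)<k$. Let $v_1,\dots,v_N\in\Vcal$ be any random functions with $\EE\sum_k\widehat Q_{\pi(k)}(v_k^2)\le Z$. Then
\[
\EE\sum_kp_k(|v_k|)\lesssim\ell\sqrt{\kappa(Z+Nd\ell^2)}+\kappa L.
\]
\end{Lemma}
\begin{proof}
We use a delayed version of the coverage arguments in~\cite{xie,brs}. Fix $\lambda>0$, and call $x$ \emph{new} at step $k$ if $Q_{\pi(k)}(x)<\lambda\kappa\mu(x)$. In that case $Q_k(x)\le(\lambda+L)\kappa\mu(x)$. Applying this at the last such step shows that $x$ receives total mass at most $(\lambda+L)\kappa\mu(x)$ while it is new. If $x$ is not new, then $p_k(x)\le Q_{\pi(k)}(x)/\lambda$. Hence, for any sets $B_k$,
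\[
\sum_kp_k(B_k)\le\kappa(\lambda+L)+\frac1\lambda\sum_kQ_{\pi(k)}(B_k).
\]
Let $E$ be the event of Lemma~\ref{lem:dev}, and put $Y=Z+Nd\ell^2$. For $\theta\in\Theta$, take $B_k=\{|v_k|>\theta\}$ and $\lambda=\theta^{-1}\sqrt{Y/\kappa}$. Then
\[
\EE\Big[\mathbf 1_E\sum_kp_k(|v_k|>\theta)\Big]\le\kappa L+C\sqrt{\kappa Y}/\theta.
\]
Every $v\in\Vcal$ has $|v|\le1$, so $|v|\le1/N+\sum_{\theta\in\Theta}2\theta\,\mathbf 1\{|v|>\theta\}$. Moreover, $|\Theta|\lesssim\ell$ and $\sum_{\theta\in\Theta}\theta\le1$. The complement of $E$ contributes at most $N\cdot3/N$. Summing over $\theta$ completes the proof.
\end{proof}

\end{document}
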